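# A Short Proof of the Stability Conditions and Steady-State MSD of Diffusion LMS with Transmission Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghazanfari-Rad and Labeau obtained stability conditions and an exact expression for the steady-state mean-square deviation (MSD) of diffusion least-mean-squares (LMS) networks whose links fail at random. This article gives a short, self-contained proof of their result. It covers unequal step-sizes and regressor powers, spatially correlated regressors, and arbitrary dependence among simultaneous link failures, with no small step-size approximation. The proof rests on the fact that the product of the update matrices of any two nodes has a scalar matrix as its mean. This closes the second-moment recursion, and the Cauchy–Schwarz inequality then shows that the recursion contracts whenever every node is stable in isolation. The MSD is the diagonal of its fixed point.

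**Index Terms.** Adaptive networks, diffusion LMS, link failures, mean-square stability, steady-state analysis.

## I. Introduction

In a wireless sensor network, diffusion algorithms allow the nodes to estimate a common parameter without a fusion center [1], [2]. In the combine-then-adapt (CTA) version, a node averages the estimates it has received and then takes one LMS step with its own data. When packets are lost, the averaging weights become random. One then needs to know which step-sizes remain safe and how much error remains at steady state.

Ghazanfari-Rad and Labeau [3] answered both questions for white Gaussian regressors. Their main result consists of a step-size condition for convergence in the mean, a step-size condition for mean-square stability, and an expression for the MSD of each node as a ratio of two determinants of order $N(N+1)/2$, where $N$ is the number of nodes [3, eqs. (15), (20), (50), (54)]. Their proof follows the moments of the estimates themselves, so the second moments are driven by the first. The coupled systems are solved by $z$-transforms, and two appendices of determinant identities separate out the unknown parameter. A third evaluates the Gaussian fourth moments.

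Random combining weights have also been studied by Zhao and Sayed [4], [5] and by Arablouei *et al.* [6]. These works allow more general data. However, their steady-state analyses use Kronecker products of the full network matrices and small step-size approximations, and do not give the exact result of [3].

The closest work, and the simplest exact analysis known to us, is that of Tiglea, Candido and Silva [7] on random node sampling in adapt-then-combine diffusion. They follow the inner products of the error vectors, as we do. They derive separate recursions for equal and distinct nodes, assemble these into a matrix by Kronecker and Hadamard products, and express stability through its spectral radius. They assume fixed weights, a common step-size, a common regressor power and spatially independent regressors. None of these restrictions is present in [3].

The contribution of this article is a proof that needs fewer steps and has the full generality of [3].

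- A conditioning argument reduces the moment for two correlated nodes to the classical moment for one filter. A single formula then covers all pairs of nodes, equal or distinct.
- The coefficients in that formula are inner products. Hence the stability conditions for pairs follow from those for single nodes without any calculation. This implication is used, but not verified, in the passage from (53) to (54) in [3].
- The recursion is a contraction as it stands, so no transform, Kronecker product or eigenvalue analysis is needed. The mean-square proof does not use the mean analysis.

Several ingredients are borrowed. Working with error vectors is standard [1], [2]. Inner products serve as state variables in [3] and [7]. The maximum-norm estimate is the row-sum argument of [3]; see also [4, Lemma 3] and [6]. The one-filter moment is classical [8], and the conditioning argument is the degree-two case of Mehler's formula [9]. Each of these is derived below.

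Section II sets up the model and gives the proof, with the Gaussian calculation in the Appendix. Section III, which the proof does not need, solves two examples. Section IV concludes.

## II. Analysis of Diffusion LMS with Random Link Failures

### A. Problem Formulation

Nodes $k=1,\dots,N$ estimate a vector $w^o\in\mathbb R^M$. At time $i\ge0$, node $k$ observes a regressor $u_{k,i}\in\mathbb R^M$ and the scalar $d_{k,i}=u_{k,i}^Tw^o+v_{k,i}$, where $v_{k,i}$ is noise. It then computes

$$
\phi_{k,i}=\sum_{m=1}^N a_{k,m,i}\,w_{m,i},\qquad
w_{k,i+1}=\phi_{k,i}+\mu_k\big(d_{k,i}-u_{k,i}^T\phi_{k,i}\big)u_{k,i}. \tag{1}
$$

The combining matrix $A_i=[a_{k,m,i}]$ is random, its entries are nonnegative, and each of its rows sums to one. In [3] it equals a prescribed matrix $\mathcal A_j$ when the $j$th pattern of link failures occurs, which happens with probability $p_j$. We allow any distribution for $A_i$ and make the following assumptions.

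**A1.** The regressors at time $i$ are jointly Gaussian with zero mean and $E[u_{k,i}u_{l,i}^T]=\rho_{kl}\sigma_{u_k}\sigma_{u_l}I_M$, where $\sigma_{u_k}>0$ and $\rho_{kk}=1$.

**A2.** The noises have zero mean and $E[v_{k,i}v_{l,i}]=\sigma_{v_k}^2\delta_{kl}$, where $\delta_{kl}$ is the Kronecker delta.

**A3.** The objects $A_i$, $(u_{k,i})_k$ and $(v_{k,i})_k$, $i\ge0$, are mutually independent, with distributions that do not depend on $i$. The initial state $(w_{k,0})_k$ is independent of them and has finite second moments.

These are the assumptions under which the calculation of [3] is made, except that the noise need not be Gaussian. Some are implicit there. Equations (8) and (22) of [3] treat the failure pattern as independent of the current estimates and data, and (22) treats the noises at different nodes as uncorrelated.

Define

$$
x_{k,i}=w_{k,i}-w^o,\qquad B_{k,i}=I_M-\mu_ku_{k,i}u_{k,i}^T,\qquad \epsilon_k=\mu_k\sigma_{u_k}^2 .
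$$

Since the rows of $A_i$ sum to one, subtracting $w^o$ in (1) gives

$$
x_{k,i+1}=B_{k,i}\sum_m a_{k,m,i}\,x_{m,i}+\mu_kv_{k,i}u_{k,i}. \tag{2}
$$

The errors $(x_{m,i})_m$ depend only on the initial state and on variables from before time $i$. Thus the errors, the weights, the regressors and the noises on the right of (2) form four independent groups. By induction, all errors have finite second moments.

### B. Mean Analysis and Stability

Because $E[B_{k,i}]=(1-\epsilon_k)I_M$, the expectation of (2) is

$$
E[x_{k,i+1}]=(1-\epsilon_k)\sum_mE[a_{k,m,i}]\,E[x_{m,i}]. \tag{3}
$$

The sum is a convex combination. Each iteration therefore multiplies $\max_k\|E[x_{k,i}]\|$ by at most $\max_k|1-\epsilon_k|$. This proves the first part of the result.

> *Under A1–A3, if*
> $$0<\mu_k<\frac{2}{\sigma_{u_k}^2},\qquad k=1,\dots,N, \tag{4}$$
> *then $E[w_{k,i}]\to w^o$ at every node.*

### C. Mean-Square Analysis

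The Appendix shows that, for all $k$ and $l$, including $k=l$,

$$
E[B_{k,i}^TB_{l,i}]=\eta_{kl}I_M,\qquad
\eta_{kl}=(1-\epsilon_k)(1-\epsilon_l)+(M+1)\rho_{kl}^2\,\epsilon_k\epsilon_l . \tag{5}
$$

Let $P_i$ be the symmetric $N\times N$ matrix with entries $E[x_{k,i}^Tx_{l,i}]$. Take the inner product of (2) at node $k$ with (2) at node $l$, and average. The terms linear in the noise vanish. The product of the two noise terms has mean $c_k\delta_{kl}$, where

$$c_k=M\mu_k^2\sigma_{u_k}^2\sigma_{v_k}^2 .$$

In the remaining term, independence lets us replace $B_{k,i}^TB_{l,i}$ by its mean (5) and average the weights separately from the errors. Hence

$$
P_{i+1}=T(P_i)+D,\qquad
T(X)_{kl}=\eta_{kl}\sum_{m,n}E[a_{k,m}a_{l,n}]\,X_{mn}, \tag{6}
$$

where $D=\operatorname{diag}(c_1,\dots,c_N)$. We omit the time index of the weights because their distribution is fixed. The map $T$ is linear and takes symmetric matrices to symmetric matrices.

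### D. Mean-Square Stability

Suppose that

$$
0<\mu_k<\frac{2}{(M+2)\sigma_{u_k}^2},\qquad k=1,\dots,N. \tag{7}
$$

Since $\eta_{kk}=1-\epsilon_k\big(2-(M+2)\epsilon_k\big)$, this says exactly that $\eta:=\max_k\eta_{kk}<1$.

For a fixed unit vector $e$, (5) gives $\eta_{kl}=E[(B_{k,i}e)^T(B_{l,i}e)]$. By the Cauchy–Schwarz inequality,

$$|\eta_{kl}|\le\sqrt{\eta_{kk}\eta_{ll}}\le\eta .$$

The numbers $E[a_{k,m}a_{l,n}]$ are nonnegative and sum to one over $(m,n)$. Writing $\|X\|_{\max}=\max_{k,l}|X_{kl}|$, we obtain

$$
\|T(X)\|_{\max}\le\eta\,\|X\|_{\max}. \tag{8}
$$

In particular, $X=T(X)$ forces $X=0$. The linear equation $P=T(P)+D$ therefore has exactly one symmetric solution. Subtracting this equation from (6) and applying (8) repeatedly gives

$$
\|P_i-P\|_{\max}\le\eta^i\,\|P_0-P\|_{\max}. \tag{9}
$$

### E. Steady-State MSD

It remains to write $P=T(P)+D$ in coordinates. List the $Q=N(N+1)/2$ entries $P_{kl}$, $k\le l$, with the diagonal entries $P_{11},\dots,P_{NN}$ first. Collecting the terms $(m,n)$ and $(n,m)$ in (6) shows that the matrix $\mathcal C'$ of $T$ has entries

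$$
c_{kl,mm}=\eta_{kl}E[a_{k,m}a_{l,m}],\qquad
c_{kl,mn}=\eta_{kl}E[a_{k,m}a_{l,n}+a_{k,n}a_{l,m}]\quad(m<n). \tag{10}
$$

The coordinates of $D$ are $c=(c_1,\dots,c_N,0,\dots,0)^T$. Cramer's rule, together with (9), gives the second part of the result.

> *Under A1–A3 and (7), algorithm (1) is mean-square stable for every distribution of the combining matrix. The matrix $I_Q-\mathcal C'$ is invertible, and from every initial state,*
> $$\mathrm{MSD}_k:=\lim_{i\to\infty}E\|w_{k,i}-w^o\|^2=\frac{\det\big((I_Q-\mathcal C')_{k\leftarrow c}\big)}{\det(I_Q-\mathcal C')}, \tag{11}$$
> *where the subscript means that column $k$ is replaced by $c$. The limit is approached with error $O(\eta^i)$. The global MSD is the average of (11) over the nodes.*

This completes the proof.

To match the notation of [3], write each expectation in (10) as a sum over failure patterns with weights $p_j$. Then (5) gives the coefficients (23) and (36) of [3], and (10) gives its (28), (29), (32) and (33). The numerator and denominator of (11) are its $c_{v_k,s}$ and $c_s$, so (11) is its formula (50). As its $Q\times Q$ system requires, the sums over $m\ne n$ in [3] are read over unordered pairs, and the identity matrix in its (47) has order $Q$.

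## III. Examples

### A. Failure of All Links

If $A_i=I_N$, then (3) and (6) become

$$E[x_{k,i+1}]=(1-\epsilon_k)E[x_{k,i}],\qquad (P_{i+1})_{kk}=\eta_{kk}(P_i)_{kk}+c_k .$$

If $\mu_k$ reaches or exceeds the upper bound in (4), a nonzero initial bias does not decay. If it reaches or exceeds the upper bound in (7) and $\sigma_{v_k}>0$, the mean-square error tends to infinity. Neither bound can therefore be enlarged without information about the combining matrices.

### B. Dependence on the Error Probability

It was observed numerically in [3] that the local and global MSD need not increase with the error probability. The fixed-point equation gives an exact example.

Take $N=2$, $\rho_{12}=1$ and $\epsilon_1=\epsilon_2=\epsilon\in(0,2/(M+2))$, so that every $\eta_{kl}$ equals $\eta\in(0,1)$. With probability $p$ the link fails in both directions and $A_i=I_2$. Otherwise both rows of $A_i$ equal $a^T=(a_1,a_2)$. The fixed-point equation is

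$$
P=\eta p\,P+\eta(1-p)(a^TPa)\,\mathbf 1\mathbf 1^T+D ,
$$

where $\mathbf 1=(1,1)^T$. Multiplying by $a^T$ on the left and $a$ on the right gives $a^TPa=\bar c/(1-\eta)$, where $\bar c=a_1^2c_1+a_2^2c_2$. Substituting back, we find

$$
\mathrm{MSD}_k=\frac{\bar c}{1-\eta}+\frac{c_k-\bar c}{1-\eta p}. \tag{12}
$$

Now let $(\sigma_{u_1}^2,\sigma_{u_2}^2)=(16,1)$ and $(\sigma_{v_1}^2,\sigma_{v_2}^2)=(4,1)$. The relative variance rule $a_k\propto\sigma_{v_k}^{-2}$, used in the simulations of [3], gives $a=(1/5,4/5)^T$. In units of $M\epsilon^2$ we have $c_1=0.25$, $c_2=1$ and $\bar c=0.65$. Both $c_1$ and $(c_1+c_2)/2$ are smaller than $\bar c$. By (12), the MSD of node 1 and the global MSD are strictly decreasing in $p$ on $[0,1]$.

## IV. Conclusion

The stability conditions and the exact MSD expression of [3] follow from the error recursion and the moment identity (5). At each iteration, the combining step averages the inner products of the errors. Under (7), the adaptation step multiplies them by factors of modulus less than one and adds a constant. Transmission errors change only the averaging weights. They can therefore move the steady-state MSD in either direction, but they cannot destroy the contraction.

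## Appendix: Derivation of (5)

Omit the time index, and set $g_k=u_k/\sigma_{u_k}$ and $Z_k=g_kg_k^T-I_M$. Then

$$B_k=(1-\epsilon_k)I_M-\epsilon_kZ_k,\qquad E[Z_k]=0 .$$

These matrices are symmetric, so it suffices to show that $E[Z_kZ_l]=(M+1)\rho_{kl}^2I_M$.

Write $g_l=\rho_{kl}g_k+r$. By A1, the vector $r$ is jointly Gaussian with $g_k$ and uncorrelated with it, hence independent of it. It has zero mean and covariance $(1-\rho_{kl}^2)I_M$. Therefore $E[Z_l\mid g_k]=\rho_{kl}^2Z_k$, and

$$
E[Z_kZ_l]=\rho_{kl}^2\,E[Z_k^2]=\rho_{kl}^2\Big(E\big[\|g_k\|^2g_kg_k^T\big]-I_M\Big).
$$

The coordinates of $g_k$ are independent standard Gaussian variables. An off-diagonal entry of $\|g_k\|^2g_kg_k^T$ is odd in one coordinate and so has mean zero. A diagonal entry has mean $3+(M-1)=M+2$. The right-hand side is thus $(M+1)\rho_{kl}^2I_M$, as required.
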